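# HOW MUCH RANK DOES A ROUTER NEED? LOWER BOUNDS AND EXTREMAL EXAMPLES FOR FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relabeling the experts of a Mixture-of-Experts layer, or adding one affine function to all gating scores, preserves its input–output map. These operations are known to explain functional equivalence when the experts are suitably distinct and the router is nondegenerate. For Top-$K$ gating with $n$ experts, the known result requires the maximal router rank $n-1$. We study how far this rank can be lowered, for layers with distinct gating slopes and no unused experts.

Suppose a layer of router rank $r$ has an equivalent layer that the standard symmetries do not explain. Under dense gating with distinct experts, one of the two layers has at least $3r$ experts. Under Top-$K$ gating with $K\ge2$, $r>K/3$, and no two experts of a layer agreeing on an open set, one has at least $(K+1)r$. If no two experts of a layer agree on an open piece of a hyperplane, both have at least $2Kr$. The last bound also holds for $K=1$, once positive scaling is counted as a symmetry. Explicit layers attain all three bounds. No genericity is assumed.

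## 1 INTRODUCTION

Different weights can implement the same neural network function. This phenomenon, called *functional equivalence*, matters whenever models are compared, merged, or used as data. In particular, an equivariant metanetwork is designed around a group of weight transformations, so one wants to know where that group accounts for all the redundancy.

The question goes back to Hecht-Nielsen (1990) and Fefferman & Markel (1993) for multilayer perceptrons, and Tran et al. (2025a) treated multihead attention. For Mixture-of-Experts (MoE), our starting point is *Equivariant Metanetworks for Mixture-of-Experts Weights*, cited as [EM]. It shows that equivalent layers differ by a permutation and a gate translation in two settings:

- dense gating, with distinct experts and pairwise distinct differences of gating slopes [EM, Theorem 3.1];
- Top-$K$ gating with $K\ge2$, strongly distinct experts, and affinely independent slopes [EM, Theorem 3.4].

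The same results appear in Tran et al. (2025b). Both papers leave $K=1$ open. One-dimensional examples in [EM, Remarks B.8 and C.9] show that the router hypotheses cannot simply be deleted.

For sparse gating, this leaves every rank between $2$ and $n-2$ undecided. That range matters for layers with more experts than input dimensions, and for routers that have low rank by design (Wong et al., 2026). Statistical results do not settle it. Nguyen et al. (2024) use linear independence of the expert functions. Jiang & Tanner (1999) and Nguyen et al. (2026) observe a conditional mixture density, which reveals more than the weighted average that a layer outputs.

**Contributions.** We show that an unexplained equivalence costs a definite number of experts per dimension of the router, and we compute that number.

1. Section 2 defines router rank and *singular pairs*, which are equivalent layers not related by the standard symmetries.
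2. Section 3 gives the lower bounds $3r$, $(K+1)r$ and $2Kr$ on the size of a singular pair. They assume distinct slopes, no unused experts, and three successively stronger forms of expert distinctness. The sparse bounds also require $r>K/3$.
3. Section 4 constructs pairs attaining each bound. For example, among Top-8 layers with at most 256 strongly distinct experts, distinct slopes and no unused experts, rank 29 guarantees the conclusion of [EM, Theorem 3.4] and rank 28 does not. That theorem requires rank 255 for 256 experts.

The lower bounds are proved in the appendices.

## 2 WEIGHT SPACE OF MIXTURE-OF-EXPERTS AND ROUTER RANK

### 2.1 Background

**Layers.** A layer $\theta$ consists of scores $s_i(x)=w_i\cdot x+b_i$ and continuous piecewise affine experts $E_i:\mathbb R^D\to\mathbb R^D$, for $1\le i\le n$. Thus ReLU experts of any depth are allowed. The layer computes

$$f_\theta(x)=\frac{\sum_{i\in T(x)}e^{s_i(x)}E_i(x)}{\sum_{i\in T(x)}e^{s_i(x)}}.$$

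Under dense gating, $T(x)=\{1,\dots,n\}$. Under Top-$K$ gating, $K\le n$ and $T(x)$ holds the indices of the $K$ largest scores, with ties going to smaller indices. Hats denote the data of a second layer $\hat\theta$ with the same gating rule.

A layer is *admissible* if its slopes $w_i$ are pairwise distinct and every expert is selected on some nonempty open set. The second condition is automatic under dense gating.

**Router rank.** Put

$$\operatorname{rank}\theta=\dim_{\mathbb R}\operatorname{span}_{\mathbb R}\{w_i-w_j\},\qquad \operatorname{rank}_{\mathbb Q}\theta=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{w_i-w_j\}.$$

The second quantity is at least the first, and it can exceed $D$.

**Distinctness.** The experts of a layer are:

- *distinct* if no two are the same function;
- *strongly distinct* if no two agree on a nonempty open set, as in [EM];
- *hyperplane-distinct* if no two agree on a nonempty relatively open subset of a hyperplane.

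Each condition implies the preceding one.

### 2.2 Symmetries and Singular Pairs

Two layers are *matched* if $n=\hat n$ and there are a permutation $\tau$ and an affine function $\gamma$ such that

$$\hat s_i=s_{\tau(i)}+\gamma,$$

and $\hat E_i(x)=E_{\tau(i)}(x)$ whenever the scores at $x$ are pairwise distinct and $\tau(i)\in T(x)$. Under dense gating the experts then agree everywhere, by continuity. These are the conclusions of the two theorems in [EM]. For $K=1$ we also allow $\hat s_i=c\,s_{\tau(i)}+\gamma$ with a common $c>0$.

A *singular pair* consists of two admissible layers that compute the same function and are not matched.

## 3 LOWER BOUNDS FOR SINGULAR FUNCTIONAL EQUIVALENCE

### 3.1 Dense Mixture-of-Experts

**Theorem 3.1** (Dense gating). *Let $\theta,\hat\theta$ be a singular pair of dense layers, each with distinct experts. Then*

$$\max(n,\hat n)\ \ge\ 3\operatorname{rank}_{\mathbb Q}\theta\ \ge\ 3\operatorname{rank}\theta .$$

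The proof is in Appendix A. A singular pair forces a common factor in the numerator and denominator of one layer. We show that such a factor requires three terms per dimension, whatever cancellations occur.

*Remark* 3.2. The hypothesis of [EM, Theorem 3.1] fails as soon as one nontrivial relation $w_i-w_j=w_k-w_l$ holds. By Theorem 3.1, its conclusion can fail with $\hat n\le n$, distinct slopes and distinct experts only if the slopes of $\theta$ satisfy at least $\lceil 2n/3\rceil-1$ independent integer affine relations. The result in [EM] still covers some routers of small rational rank, so neither theorem contains the other.

### 3.2 Sparse Mixture-of-Experts

**Theorem 3.3** (Top-$K$ gating). *Let $\theta,\hat\theta$ be a singular pair of Top-$K$ layers, and suppose $r=\operatorname{rank}\theta>K/3$.*

1. *If $K\ge2$ and each layer has strongly distinct experts, then $\max(n,\hat n)\ge (K+1)r$.*
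2. *If $K\ge1$ and each layer has hyperplane-distinct experts, then $\min(n,\hat n)\ge 2Kr$.*

The proof is in Appendix B. At full rank every set of $K$ experts is selected somewhere, and [EM] uses this to combine local information. At lower rank most sets may never be selected, and the local mixtures may themselves be ambiguous. We find one unambiguous region and propagate its rigidity across routing boundaries. Any remaining ambiguity yields two polytopes with the same normal fan and many slopes on their edges.

*Remark* 3.4. Part 1 contains [EM, Theorem 3.4]. Affinely independent slopes imply admissibility [EM, Proposition C.3]. For the larger layer, $r=n-1$ exceeds both $K/3$ and $n/(K+1)$, so no singular pair exists.

**The case of $K=1$.** By part 2, an admissible Top-1 layer with hyperplane-distinct experts and rank above $n/2$ is matched with every equivalent layer satisfying the same admissibility and distinctness conditions. This case reduces to a classical fact: decomposable $r$-polytopes have at least $2r$ vertices (see Przesławski & Yost, 2016).

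## 4 EXTREMAL EXAMPLES AND EXACT THRESHOLDS

Fix $1\le r\le D$. Let $y,z_1,\dots,z_{r-1}$ be distinct input coordinates, put $z_0=0$, and fix a nonzero output vector $u$. Each construction has $r$ groups of experts, indexed by $0\le g<r$, and experts are ordered lexicographically.

All the layers below have rank $r$ and distinct slopes. Every expert is selected on an open set, as one sees by making its group's $z_g$ dominant and choosing the sign of $y$. The experts are ReLU networks with one hidden layer of width at most two. Examples 4.1 and 4.3 extend the mechanisms of [EM, Remarks B.8 and C.9].

**Example 4.1** ($3r$ experts, dense gating). For $p>0$, set

$$(a_0,a_1,a_2)=(1,\,1+p,\,p),\qquad (c_0,c_1,c_2)=\Big(0,\,\frac1{1+p},\,1\Big).$$

Give expert $(g,j)$ the score $z_g+jy+\log a_j$ and the constant value $(2g+c_j)u$. These values are distinct. With $t=e^y$,

$$\sum_j a_jt^j=(1+pt)(1+t),\qquad \sum_j a_jc_jt^j=(1+pt)\,t.$$

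The output is therefore

$$\Big(\sum_g 2g\operatorname{softmax}_g(z)+\frac{t}{1+t}\Big)u,$$

which does not depend on $p$. Different values of $p$ give different sets of experts, hence singular pairs.

**Example 4.2** ($(K+1)r$ experts, $K\ge2$). Define $\theta$ and $\hat\theta$ by

$$s_{g,j}=z_g+jy,\qquad E_{g,j}=\big((K+1)g+j\big)\,y\,u\qquad(0\le j\le K),$$

$$\hat s_{g,j}=z_g+jy,\qquad \hat E_{g,j}=E_{g,j}+\operatorname{ReLU}(y)\,u\qquad(0\le j<K).$$

Within either layer, two experts differ by a nonzero multiple of $yu$, so they are strongly distinct.

If $y<0$, expert $(g,K)$ of $\theta$ is strictly beaten by $K$ others and is not selected. The remaining scores and values are those of $\hat\theta$. If $y>0$, expert $(g,0)$ of $\theta$ is not selected, and

$$s_{g,j+1}=\hat s_{g,j}+y,\qquad E_{g,j+1}=\hat E_{g,j}.$$

Both correspondences preserve the order used to break ties. If $y=0$, all experts vanish. Thus $f_\theta=f_{\hat\theta}$ everywhere, while $n=(K+1)r$ and $\hat n=Kr$.

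**Example 4.3** ($2Kr$ experts, $Kr\ge2$). For $\varepsilon=\pm1$ and $0\le j<K$, give expert $(g,\varepsilon,j)$ the score

$$z_g+\varepsilon(p+j)y,\qquad p>0.$$

Take the experts to be fixed distinct constants, so that they are hyperplane-distinct. When $y\ne0$, only experts with $\varepsilon=\operatorname{sign}y$ are selected, and $p$ adds the common term $p|y|$ to their scores. When $y=0$, no score depends on $p$. Hence the output does not depend on $p$.

The $y$-coordinates of the slopes span an interval of length $2(p+K-1)$. Permutations and translations preserve this length. If $K=1$, then $r\ge2$, and the $z_1$-coordinates force the scaling factor to be $1$. Different values of $p$ therefore give singular pairs.

**Corollary 4.4** (Exact thresholds). *Consider singular pairs in which each layer has at most $m$ experts, with $D\ge m/2$. The largest rank of a layer in such a pair is as follows.*

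| Gating | Experts in each layer | Range of $m$ | Largest rank |
|---|---|---|---|
| Dense | distinct | $m\ge3$ | $\lfloor m/3\rfloor$ |
| Top-$K$, $K\ge2$ | strongly distinct | $m\ge\max\{K+1,\ K(K+1)/3\}$ | $\lfloor m/(K+1)\rfloor$ |
| Top-$K$, $K\ge1$ | hyperplane-distinct | $m\ge\max\{4,\ 2K,\ 2K^2/3\}$ | $\lfloor m/(2K)\rfloor$ |

*Proof.* Theorems 3.1 and 3.3 give the upper bounds. In the stated ranges, a rank at most $K/3$ also satisfies them. The examples attain them. $\square$

*Remark* 4.5. The hypothesis $r>K/3$ cannot be weakened to $r\ge K/3$ in Theorem 3.3. Example 4.1 is a Top-$K$ singular pair with $n=\hat n=K=3r$.

## 5 CONCLUSION

For admissible layers with suitably distinct experts, the gating symmetries used in [EM] remain complete far below full rank. Corollary 4.4 locates the exact rank at which they stop being complete.

Two limitations remain. For sparse layers with fewer experts than the ranges in the table, our upper bound on the rank of a singular pair is $\lfloor K/3\rfloor$, and we do not determine the exact value in general. Also, as in [EM], experts are treated as functions, so their internal symmetries are not classified.

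## REFERENCES

- [EM] *Equivariant Metanetworks for Mixture-of-Experts Weights.* Manuscript.
- S. Gao. Absolute irreducibility of polynomials via Newton polytopes. *Journal of Algebra*, 2001.
- C. Fefferman and S. Markel. Recovering a feed-forward net from its output. *NeurIPS*, 1993.
- R. Hecht-Nielsen. On the algebraic structure of feedforward network weight spaces. In *Advanced Neural Computers*, 1990.
- W. Jiang and M. A. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 1999.
- H. Nguyen, N. Ho, and A. Rinaldo. On least square estimation in softmax gating mixture of experts. arXiv:2402.02952, 2024.
- H. Nguyen, D. Le, A. Rinaldo, and N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.
- K. Przesławski and D. Yost. More indecomposable polyhedra. arXiv:1607.00643, 2016.
- V.-H. Tran et al. Equivariant neural functional networks for transformers. *ICLR*, 2025a.
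- V.-H. Tran, V.-H. Trinh, K. V. Bui, and T. M. Nguyen. On linear mode connectivity of mixture-of-experts architectures. *NeurIPS*, 2025b. arXiv:2509.11348.
- H. Wong, S. Goel, and E. Boix-Adserà. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301, 2026.

## A FUNCTIONAL EQUIVALENCE UNDER DENSE GATING

### A.1 Auxiliary Results on Polytopes

A *decomposing function* on a polytope $Q$ is a map $\pi$ from its vertices to the ambient space such that

$$\pi(u)-\pi(v)=\lambda_e(u-v)$$

for every edge $e=[u,v]$ and some scalar $\lambda_e$. We call $\lambda_e$ the *ratio* of $e$.

We use two standard instances. If $Q=Q'+Q''$, send each vertex to its unique component in $Q'$. If $\hat Q$ has the same normal fan as $Q$, send each vertex to the corresponding vertex of $\hat Q$.

The next lemma is classical. Part (a) is due to Gale and part (b) to Kallay and Yost; see Przesławski & Yost (2016, §§1 and 3).

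**Lemma A.1.** *(a) On a pyramid, all ratios of a decomposing function are equal. In particular, every Minkowski summand of a pyramid is a point or a positive homothet of it. (b) If the ratios on $Q$ are not all equal, then $Q$ has at least $2\dim Q$ vertices.*

*Proof.* The three ratios on a triangle agree. In a pyramid each base edge forms a triangular face with the apex, and the graph of the base is connected. This proves (a).

For (b), take a minimal face with unequal ratios. In dimension at least three, adjacent facets share an edge, so this face is a polygon. It has at least four vertices. By (a), no face containing it is a pyramid. Each step up a flag of faces therefore adds at least two vertices. $\square$

### A.2 Common Factors of Exponential Sums

Let $\Gamma$ be a finitely generated subgroup of a real vector space. The ring $\mathbb R[\Gamma]$ of finite sums $F=\sum_wF_wt^w$ is a Laurent polynomial ring. It has unique factorization, and its units are the monomials $ct^w$ with $c\neq0$.

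The Newton polytope $\operatorname{New}F$ is the convex hull of the support of $F$. We use Ostrowski's identity

$$\operatorname{New}(FG)=\operatorname{New}F+\operatorname{New}G,$$

and the fact that taking the terms that maximize a linear functional is multiplicative. Using indecomposable polytopes to exclude factors is a known method (Gao, 2001).

Call $(Z,N)$ a *separated pair* if $S=\operatorname{supp}Z$ is nonempty, $\operatorname{supp}N\subseteq S$, and the numbers $N_w/Z_w$, $w\in S$, are pairwise distinct.

**Lemma A.2.** *Let $(Z,N)=(PA,PB)$ be a separated pair with support $S$.*

*(a) The affine hulls of $\operatorname{New}A$ and $\operatorname{New}Z$ are translates of each other.*

*(b) If some point of $S$ lies outside the affine hull of the others, then $P$ is a monomial.*

*(c) If $P$ is not a monomial, then $|S|\ge3\dim\operatorname{New}Z$.*

*Proof.* The case $|S|=1$ is immediate, so assume $|S|\ge2$. For $u\in S$, the polynomial

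$$Z^{(u)}=N-(N_u/Z_u)Z$$

is divisible by $P$ and has support exactly $S\setminus\{u\}$.

(a) From $\operatorname{New}N\subseteq\operatorname{New}Z$, subtracting support functions gives $\operatorname{New}B\subseteq\operatorname{New}A$. Each vertex $v$ of $\operatorname{New}Z$ is uniquely $p+a$ with $p\in\operatorname{New}P$ and $a\in\operatorname{New}A$. Hence $N_v/Z_v=B_a/A_a$, so $v\mapsto a$ is injective.

Suppose a linear functional $\phi$ were constant on $\operatorname{New}A$ but not on $\operatorname{New}Z$. For generic $\psi$ and small $\epsilon>0$, the functionals $\pm\phi+\epsilon\psi$ would expose different vertices of $\operatorname{New}Z$ and the same vertex of $\operatorname{New}A$. This contradicts injectivity. Since $\operatorname{New}A$ is a summand of $\operatorname{New}Z$, (a) follows.

(b) Here $\operatorname{New}Z$ is a pyramid whose apex is the given point $u$. If $P$ were not a monomial, Lemma A.1(a) would give $\dim\operatorname{New}P=\dim\operatorname{New}Z$. But $P$ divides $Z^{(u)}$, whose polytope has smaller dimension.

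(c) Since $\operatorname{New}P$ is not a point, some edge $Q_1$ of $\operatorname{New}Z$ has endpoints with different components in $\operatorname{New}P$. Extend it to a flag of faces

$$Q_1\subset\dots\subset Q_d=\operatorname{New}Z,\qquad \dim Q_j=j.$$

The terms of $Z$ and $N$ on $Q_j$ form a separated pair $(Z_j,N_j)$. Both are divisible by the corresponding face polynomial $P_j$ of $P$, and $P_j$ is not a monomial. By (b), $Q_1$ contains at least three points of $S$, and $Q_j\setminus Q_{j-1}$ contains at least two for $j\ge2$.

Suppose $Q_j\setminus Q_{j-1}$ contains exactly two points $u,v$ of $S$. The polytopes of $Z_j^{(v)}$ and $Z_j^{(u)}$ are pyramids over $Q_{j-1}$, with apexes $u$ and $v$ on the same side of the base. Both are positive homothets of $\operatorname{New}P_j$. A positive homothety therefore carries one to the other and maps $Q_{j-1}$ onto itself. This base is compact and has positive dimension, so the homothety is the identity. Then $u=v$, a contradiction.

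Each step of the flag thus contributes at least three points. $\square$

The next lemma connects this algebra to layers. Its first step is the cross-multiplication used in [EM, Appendix B.3].

**Lemma A.3.** *Let two dense layers with distinct slopes agree on a nonempty open set $U$. Suppose the experts of each have pairwise distinct restrictions to $U$. Let $\Gamma$ be generated by all the slopes, and put*

$$Z=\sum_ie^{b_i}t^{w_i},\qquad \hat Z=\sum_je^{\hat b_j}t^{\hat w_j}.$$

*Then there are separated pairs*

$$(Z,N)=(PA,PB),\qquad(\hat Z,\hat N)=(\hat PA,\hat PB).\tag{1}$$

*If $\hat Z/Z$ is a monomial, then the scores agree up to relabeling and a common affine function, and corresponding experts agree on $U$.*

*Proof.* The functions $e^{v\cdot x}$ with distinct $v$ are linearly independent over polynomials [EM, Lemma B.2]. Consequently, if $\sum_ve^{v\cdot x}c_v(x)=0$ on $U$ with continuous piecewise affine $c_v$, then every $c_v$ vanishes on $U$. To see this, apply analytic continuation on each common affine piece, and then use continuity.

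Cross-multiplying the two outputs now gives, for every $v$,

$$\sum_{w_i+\hat w_j=v}e^{b_i+\hat b_j}(E_i-\hat E_j)=0\quad\text{on }U.\tag{2}$$

On the span of the restricted experts, choose a linear functional $\ell$ that separates the experts within each layer. This requires avoiding only finitely many proper subspaces. Set

$$N=\sum_ie^{b_i}\ell(E_i)t^{w_i},\qquad\hat N=\sum_je^{\hat b_j}\ell(\hat E_j)t^{\hat w_j}.$$

Both pairs are separated, and (2) gives $N\hat Z=\hat NZ$. Take $P=\gcd(Z,N)$ and write $Z=PA$, $N=PB$. Then $B\hat Z=\hat NA$ with $A,B$ coprime, which yields (1).

If $\hat Z=ct^vZ$, then $c>0$, and after relabeling $\hat s_i=s_i+v\cdot x+\log c$. Hence $\sum_ie^{s_i}(E_i-\hat E_i)=0$ on $U$. The first paragraph shows that $E_i=\hat E_i$ there. $\square$

### A.3 Proof of Theorem 3.1

Apply Lemma A.3 with $U=\mathbb R^D$, and form Newton polytopes in $\Gamma\otimes_{\mathbb Z}\mathbb R$. Then $\dim\operatorname{New}Z=\operatorname{rank}_{\mathbb Q}\theta$. By Lemma A.2(a), $\operatorname{New}\hat Z$ has the same dimension. Since the layers are not matched, at least one of $P,\hat P$ is not a monomial. Lemma A.2(c), applied to that pair, proves the theorem. $\square$

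## B FUNCTIONAL EQUIVALENCE UNDER TOP-$K$ GATING

We prove Theorem 3.3. Steps 1–6 treat $K\ge2$, where both parts of the theorem provide strongly distinct experts. The plan is:

1. Reduce to dense mixtures on chambers.
2. Find one chamber on which the selected scores match.
3. Propagate this property to all chambers.
4. Obtain two polytopes with the same normal fan.
5. Count slopes on edges whose lengths differ.
6. Add up these counts.
7. Treat $K=1$.

**Step 1. Chambers.** Consider the arrangement of all hyperplanes $\{s_i=s_j\}$ and $\{\hat s_i=\hat s_j\}$. On each open chamber $C$, both score orderings are constant. The two selected sets of $K$ experts therefore satisfy Lemma A.3 on $C$. Write $Z_C,\hat Z_C$ for their denominators. From now on, Newton polytopes lie in $\mathbb R^D$.

Call $C$ *rigid* if $\hat Z_C/Z_C$ is a monomial. Let $L(C)$ be the span of the differences of the selected slopes. By Lemma A.2(a), this space is the same for both layers. By Lemma A.2(c),

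$$\dim L(C)>K/3\quad\Longrightarrow\quad C\text{ is rigid}.\tag{3}$$

A *wall point* is a point on exactly one hyperplane of the arrangement. It borders two chambers $C,C'$, which we call adjacent. Let $\nu$ be the normal of that hyperplane, and let $w$ be the slope ranked $K$-th on $C$ in one of the layers. Any expert of that layer selected on only one side ties for the $K$-th score at the wall point. Hence

$$\text{every slope that enters or leaves the selection lies on }w+\mathbb R\nu.\tag{4}$$

**Step 2. A rigid chamber exists.** We claim that for $1\le j\le r+1$, some affine function $\phi$ is positive on $j$ affinely independent slopes of $\theta$ and negative on all the others.

For $j=1$, separate a vertex of their convex hull from the remaining slopes. Given $\phi$ for some $j\le r$, choose an affine $\psi$ that vanishes on the $j$ chosen slopes and is positive on another slope. As $\lambda$ increases from zero, the only sign changes of $\phi+\lambda\psi$ at slopes occur at

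$$\lambda=-\phi(w)/\psi(w),\qquad\psi(w)>0.$$

A small perturbation of $\phi$ makes these times distinct. Stopping just after the first adds one slope, which lies outside the previous affine hull. This proves the claim.

Take $j=\min(K,r+1)$. At a large multiple of $\nabla\phi$, the chosen experts strictly beat all others. A nearby chamber has

$$\dim L(C)\ge\min(K-1,r)>K/3,$$

so it is rigid.

**Step 3. Every chamber is rigid.** For $K=2$ this follows from (3). Assume $K\ge3$, so that $r\ge2$. We prove two claims.

*Claim 1. If $C$ is rigid and $C'$ is adjacent across a wall with normal $\nu$, then $C'$ is rigid or $L(C')=\mathbb R\nu$.*

Add a common affine function to the scores of $\hat\theta$ so that $Z_C=\hat Z_C$. The $K$-th ranked slope $w$ on $C$ is then the same in both layers. By (4), $Z_{C'}-\hat Z_{C'}$ is supported on $w+\mathbb R\nu$.

If this difference is zero, $C'$ is rigid. Otherwise, the common factor $A$ in (1) for $C'$ divides a nonzero polynomial supported on that line. Thus $\operatorname{New}A$ lies in a parallel line, and Lemma A.2(a) gives $L(C')=\mathbb R\nu$.

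*Claim 2. Every chamber $C$ with $\dim L(C)=1$ is rigid.*

Let $\Pi$ be the open polyhedron on which, in both layers, the experts selected on $C$ strictly beat the rest. Since $r\ge2$, some slope of $\theta$ lies off the line of its selected slopes. That expert's score overtakes the selected scores along a direction in $L(C)^\perp$. Hence $\Pi$ is not invariant under translation by $L(C)^\perp$, and it has a facet with normal $\nu\notin L(C)$.

Choose a wall point on this facet, with adjacent chambers $C_0\subseteq\Pi$ and $C_1\not\subseteq\Pi$. In either layer, the line in (4) contains just one slope selected on $C_0$. So on crossing, the layer either keeps its selection or exchanges one slope for a slope off the line of the other $K-1$.

At least one layer makes an exchange. Since $K-1\ge2$, this gives $\dim L(C_1)=2$, so both layers do. Lemma A.2(b) applies to both selections and shows that $C_1$ is rigid. As $\nu\notin L(C_0)$, Claim 1 makes $C_0$ rigid. The chamber $C$ has the same selections as $C_0$, which proves Claim 2.

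By the two claims, every neighbor of a rigid chamber is rigid. The adjacency graph of the chambers is connected, so Step 2 finishes the argument.

**Step 4. Two polytopes.** Write $s_{(k)}(x)$ for the $k$-th largest score, and put $M=s_{(1)}$. Rigidity and continuity give

$$s_{(1)}-s_{(k)}=\hat s_{(1)}-\hat s_{(k)}\quad\text{on }\mathbb R^D,\qquad 1\le k\le K.\tag{5}$$

Taking $k=2$ shows that the set where the top score is unique is the same for both layers. Its components, which we call *regions*, are the nonempty open convex sets on which a single expert wins. Both $M$ and $\hat M$ are affine on each region.

Across a facet between two regions, $\nabla M$ and $\nabla\hat M$ jump by positive multiples of the same normal vector. Define the *ratio* $\lambda>0$ of the facet as the jump of $\nabla\hat M$ divided by the jump of $\nabla M$.

Suppose every ratio is $1$. Then $\hat M-M$ is affine, and we may subtract it from all scores of $\hat\theta$. On every chamber the selected score functions now coincide, and so do the corresponding experts. By admissibility, every score occurs in some selection and belongs to only one expert of its layer. The layers are therefore matched, contrary to assumption. So some facet has $\lambda\ne1$.

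The closed regions form a polyhedral complex. Its minimal faces are translates of $L^\perp$, where $L=\operatorname{span}\{w_i-w_j\}$. Choose a point $x_*$ in a minimal face of a facet with $\lambda\neq1$. Let $X,\hat X$ be the sets of slopes attaining the top score at $x_*$, and put

$$Q=\operatorname{conv}X,\qquad\hat Q=\operatorname{conv}\hat X.$$

For small $v$,

$$M(x_*+v)=M(x_*)+\max_{w\in Q}w\cdot v,$$

and likewise for $\hat M$. Thus, near $x_*$, the complex is a translate of the normal fan of both $Q$ and $\hat Q$. In particular, both polytopes have dimension $r$.

Facets of regions through $x_*$ correspond to pairs of parallel edges $e,\hat e$, with $\lambda_e=|\hat e|/|e|$. Call an edge *unequal* if $\lambda_e\ne1$. At least one edge is unequal.

**Step 5. Unequal edges contain many slopes.** List $X\cap e$ as $a_1,\dots,a_\alpha$ and $\hat X\cap\hat e$ as $\hat a_1,\dots,\hat a_\beta$, in the same direction along the two edges. Choose a wall point $x_1$ near $x_*$ in the relative interior of the corresponding facet. These are exactly the slopes attaining the top scores at $x_1$. By (5),

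$$\min(\alpha,K)=\min(\beta,K)=:k.$$

On one adjacent chamber, the ranking begins $a_1,a_2,\dots$. On the other, it begins $a_\alpha,a_{\alpha-1},\dots$. The same holds with hats. Rigidity of the two chambers gives

$$a_p-a_1=\hat a_p-\hat a_1,\qquad a_\alpha-a_{\alpha+1-q}=\hat a_\beta-\hat a_{\beta+1-q}\qquad(1\le p,q\le k).\tag{6}$$

If $\alpha\le K$, then $p=\alpha$ gives $|e|\le|\hat e|$. The symmetric statement also holds. For an unequal pair it follows that

$$\text{the longer edge contains at least }K+1\text{ slopes, and the shorter at least }K.\tag{7}$$

Here and below, slopes on $Q$ and $\hat Q$ are counted in $X$ and $\hat X$.

Now assume that the experts are hyperplane-distinct. We show that

$$\text{both edges of an unequal pair contain at least }2K\text{ slopes}.\tag{8}$$

Suppose $\alpha<2K$. By (7), $q=\alpha+1-K$ lies between $1$ and $K$. The expert with slope $a_K=a_{\alpha+1-q}$ is selected on both adjacent chambers. It agrees with the expert of slope $\hat a_K$ on one, and with the expert of slope $\hat a_{\beta+1-q}$ on the other.

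By continuity, these experts of $\hat\theta$ agree on the wall near $x_1$. They must be the same expert, so $\hat a_K=\hat a_{\beta+1-q}$. Adding the two identities in (6), with $p=K$, gives $|e|=|\hat e|$, a contradiction. The argument for $\beta$ is symmetric.

**Step 6. Counting.** Orient the boundary of a two-dimensional face $H$ of $Q$. Both $H$ and the corresponding face of $\hat Q$ are closed polygons, so

$$\sum_{f\subset\partial H}(\lambda_f-1)\vec f=0.\tag{9}$$

Thus $H$ cannot have exactly one unequal edge. If it has exactly two, they are parallel and disjoint. They have opposite orientations, so $\lambda_f-1$ has the same sign on both.

Every edge $e$ of an $r$-polytope lies in at least $r-1$ two-dimensional faces, and any two of these meet only in $e$. We count the slopes that each such face contributes outside an unequal edge $e$.

*Part 2, for $K\ge2$.* By (8), $e$ contains at least $2K$ slopes. A face with exactly one other unequal edge contributes at least $2K$ more. A face with at least two others contributes at least $4K-3\ge2K$ more. Hence $|X|\ge2Kr$. The same count applies to $\hat X$.

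*Part 1, for $K\ge3$.* Exchanging $Q$ and $\hat Q$ if necessary, assume that $e$ is longer in $Q$. By (7), it contains at least $K+1$ slopes. A face through $e$ falls into one of three cases.

- It has exactly one other unequal edge. That edge is disjoint from $e$ and also longer in $Q$, so it contributes at least $K+1$ slopes.
- It is a triangle. All three ratios agree, so the other two edges contribute at least $2(K+1)-3=2K-1$ slopes.
- It is not a triangle and has at least two other unequal edges. Among two such edges and $e$, at most two pairs share a vertex. The contribution is at least $2K-2$.

Each contribution is at least $K+1$, so $|X|\ge(K+1)r$.

*Part 1, for $K=2$.* If no two-dimensional face has three or more unequal edges, only the first case above occurs and the same count works. Otherwise, let $H$ be such a face, and choose nonparallel unequal edges $e,f$ of $H$. We show that $Q$ has at least $2r-1$ unequal edges.

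Choose $r-2$ two-dimensional faces through $e$ other than $H$, and let $\mathcal E$ be the set of their unequal edges other than $e$. Define $\mathcal F$ in the same way for $f$. Neither set contains an edge of $H$.

Let $p$ of the faces chosen through $e$, and $q$ of those chosen through $f$, have exactly two unequal edges. We may assume $p\le q$. By (9),

$$|\mathcal E|\ge2(r-2)-p,$$

and $\mathcal F$ contains $q$ edges parallel to $f$. None of these lies in $\mathcal E$, because a two-dimensional face containing $e$ and an edge parallel to $f$ lies in the plane of $H$ and so equals $H$. Thus $|\mathcal E\cup\mathcal F|\ge2(r-2)$. Adding three edges of $H$ gives $2r-1$.

By (7), each unequal pair has a slope in the relative interior of its longer edge. If all ratios on $Q$ agree, these $2r-1$ slopes belong to one polytope, which also has at least $r+1$ vertices. Otherwise both polytopes have at least $2r$ vertices by Lemma A.1(b), and one of them receives at least $r$ of the interior slopes. In either case, $\max(|X|,|\hat X|)\ge3r$.

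**Step 7. The case $K=1$.** The function $f_\theta$ is continuous on every region of $\theta$. Along a facet between two regions, its one-sided limits are two different experts. By hyperplane-distinctness, they differ on a dense subset of the facet. The union of the region boundaries is therefore the closure of the discontinuity set of $f_\theta$.

It follows that the two layers have the same regions, and corresponding experts agree on them. By admissibility, $n=\hat n$. If $r=1$, then $n\ge2$, as required. Assume $r\ge2$.

Define facet ratios as in Step 4. If they all equal $c$, then $\hat M-cM$ is affine and the layers are matched. So the ratios are not all equal.

Subtract $s_1$ from $M$ and pass to the quotient by $L^\perp$. The epigraph is now a pointed polyhedron, so the vertices and bounded edges of the region complex form a connected graph. Every facet of a region contains a vertex. Since $r\ge2$, every bounded edge lies in such a facet, which then contains both of its endpoints.

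If the ratios were constant around each vertex, they would therefore be constant everywhere. Hence some vertex $x_*$ gives, as in Step 4, an $r$-polytope $Q$ whose ratios are not all equal. By Lemma A.1(b), $Q$ has at least $2r$ vertices, so $n=\hat n\ge2r$. $\square$
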